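# A Short Proof of the Consistency of Redescending M-kernel Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hillebrand and Müller proved that the M-kernel smoother of Chu, Glad, Godtliebsen and Marron is pointwise consistent at the interior continuity points of a Lipschitz regression function with one jump. They assume an equidistant design, regular kernels, and i.i.d. errors whose density is strongly unimodal at 0 and has a Lipschitz derivative. We give a short elementary proof, in which one exponential moment and the fundamental theorem of calculus replace the Fourier analysis. The proof also weakens the condition $nh_ng_n^4\to\infty$ on the shrinking bandwidths to $nh_ng_n^3/\log(1/g_n)\to\infty$. If the support of the errors is shorter than the jump height, it gives consistency at the two design points next to the jump as well.

**Keywords:** M-kernel estimation, redescending score function, jump preserving smoothing, consistency

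**AMS Subject classification:** 62G07, 62G35

## 1 Introduction

Suppose that a function $m:[0,1]\to\mathbb R$ is to be recovered from observations $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, with i.i.d. errors of density $f$. Härdle and Gasser (1984) estimated $m(x)$ by minimizing a kernel weighted convex criterion. Chu et al. (1998) used a redescending score function instead. Their criterion $H_{n,x}$ is a kernel density estimate, with kernel $L$ and bandwidth $g_n$, formed from the observations in a window of radius $h_n$ around $x$. Their estimator starts at the observation nearest to $x$ and climbs to the next local maximum of $H_{n,x}$.

Since the starting point is not consistent, one has to rule out spurious local maxima on the way up. Hillebrand and Müller (2004) did this for smooth, strongly unimodal $f$ and obtained consistency away from the jumps. This is their main result, Theorem 1. They also showed that saddle points of $f$ can destroy consistency. Two-dimensional versions are given in Hillebrand (2003) and Hillebrand and Müller (2007).

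Their proof shows that $H'_{n,x}$ converges uniformly on the real line. Following Parzen (1962), it uses Fourier inversion, a weighted empirical characteristic function and the generalized Minkowski inequality. It also needs the Fourier transform of $L'$ to be integrable. We know of no other proof of the theorem.

The familiar results on estimating density derivatives do not apply directly. Schuster (1969) and Silverman (1978) treat identically distributed observations, as does the hill-climbing theory of Arias-Castro and Qiao (2022). Moreover, the usual reduction to the empirical distribution function requires $L'$ to have bounded variation. This fails for some kernels admitted by the theorem, such as $L(v)=c\,(2+\sin v^5)/(1+v^8)$.

We control only the *sign* of $H'_{n,x}$, and only on two compact intervals. Where the mean of $H'_{n,x}(y)$ is negative and bounded away from zero, $E\exp(\lambda H'_{n,x}(y))\le g_n^4$ for a suitable $\lambda$ of order $\log(1/g_n)$. Passing from one point to a whole interval costs only a factor of order $\lambda g_n^{-3}$. No transform, covering argument or empirical process theory is needed.

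The ingredients are classical. The moment bound is the first step in the proof of Bernstein's inequality (see Boucheron et al. (2013), Chapter 2), and logarithmic bandwidth conditions are familiar from Silverman (1978). Bounding a supremum by an integral of the derivative is the one-dimensional Sobolev inequality, as used by Gallagher (1967). Here it replaces the customary union bound over a grid. The final step, which locates the estimator from the signs of $H'_{n,x}$, is adapted from Hillebrand and Müller. Everything we use is proved below.

Section 2 defines the estimator and lists the assumptions. Section 3 proves the main theorem. Section 4 applies the same proof at the jump, for errors whose support is shorter than the jump height.

## 2 Assumptions and definition of $m_n(x)$

We write $g=g_n$ and $h=h_n$, and put
$$
H_{n,x}(y):=\sum_{i=1}^n w_i\,L_g(y-Y_i),\qquad w_i:=\frac1{nh}K\Big(\frac{x-x_i}{h}\Big),\qquad L_g(y):=\frac1gL\Big(\frac yg\Big).
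$$
Let $x_{i_0}$ be the design point nearest to $x$, the left one in case of a tie.

- If $H'_{n,x}(Y_{i_0})>0$, let $\mathcal N_n(x)$ be the set of local maximum points $y>Y_{i_0}$ of $H_{n,x}$, and put $m_n(x):=\inf\mathcal N_n(x)$.
- If $H'_{n,x}(Y_{i_0})\le0$, let $\mathcal N_n(x)$ be the set of local maximum points $y\le Y_{i_0}$ of $H_{n,x}$, and put $m_n(x):=\sup\mathcal N_n(x)$.

Thus $m_n(x)$ is the element of $\mathcal N_n(x)$ nearest to $Y_{i_0}$ whenever there is one, in agreement with Hillebrand and Müller. If $\mathcal N_n(x)$ is empty, put $m_n(x):=Y_{i_0}$. This convention plays no role in the proofs.

The assumptions on the errors are as follows.

$\mathcal A$ The $\varepsilon_i$ are i.i.d. Their density $f$ has a Lipschitz continuous derivative on $\mathbb R$ and vanishes outside an interval $(a_1,a_2)$, where $-\infty\le a_1<0<a_2\le\infty$. It is strongly unimodal at 0, that is, $f'>0$ on $(a_1,0)$ and $f'<0$ on $(0,a_2)$.

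$\mathcal A_0$ Assumption $\mathcal A$ holds and $a_2-a_1<|d|$, with $d$ as in $\mathcal C2$.

The following conditions are standing assumptions.

$\mathcal C1$ $x_i=(i-\frac12)/n$ for $i=1,\dots,n$.

$\mathcal C2$ $m=\mu+d\,\mathbb 1_{[t,\infty)}$, where $\mu$ is Lipschitz continuous on $(0,1)$, $t\in(0,1)$ and $d\ne0$.

$\mathcal C3$ $g\to0$, $h\to0$ and $nhg^3/\log(1/g)\to\infty$.

$\mathcal C4$ $K$ is bounded, has finitely many discontinuities, is positive on $(-1,1)$, vanishes outside $[-1,1]$, and satisfies $\int K=1$.

$\mathcal C5$ $L\ge0$, $L'$ is Lipschitz continuous, $\int L=1$ and $\int|v|L(v)\,dv<\infty$.

Each condition is implied by its namesake in Hillebrand and Müller (2004). In particular, their condition $nhg^4\to\infty$ implies the last part of $\mathcal C3$, because $g\log(1/g)\to0$.

We record some simple consequences. The letter $C$ denotes constants that do not depend on $n$, $i$, $x$ or $y$. By unimodality, $f\le f(0)$. Since $nh\to\infty$, at most $3nh$ weights are nonzero for large $n$, so that
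$$
\max_i|w_i|\le\frac C{nh},\qquad \sum_i|w_i|\le C,\qquad \sum_iw_i^2\le\frac C{nh}. \tag{1}
$$
Let $\Lambda$ be a Lipschitz constant of $L'$. Then $0\le L(v+u)\le L(v)+uL'(v)+\Lambda u^2/2$ for all $u$, which forces $(L')^2\le2\Lambda L$ (the inequality of Glaeser (1963)). Hence $\sqrt L$ is Lipschitz continuous. Being square integrable, it tends to zero at $\pm\infty$. Therefore
$$
L(\pm\infty)=0,\qquad \sup|L'|<\infty,\qquad \int(L')^2<\infty. \tag{2}
$$

## 3 Consistency of $m_n(x)$ in a smooth region

**Theorem 1** *Let $\mathcal A$ and $\mathcal C1$–$\mathcal C5$ hold. Then, for every $x\in(0,1)\setminus\{t\}$ and every $\varepsilon>0$,*
$$
\lim_{n\to\infty}P\big(|m_n(x)-m(x)|>\varepsilon\big)=0 .
$$

One lemma is needed. It says that $H'_{n,x}$ inherits the sign of its mean on any compact interval where that mean stays away from zero.

**Lemma 1** *Let $\mathcal A$ and $\mathcal C1$–$\mathcal C5$ hold, and let $x\in[0,1]$ be allowed to depend on $n$. Fix a compact interval $[a,b]$, a number $\delta>0$ and a sign $s\in\{-1,1\}$, and put $S:=sH'_{n,x}$. If $ES(y)\le-2\delta$ for all $y\in[a,b]$ and all large $n$, then*
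$$
\lim_{n\to\infty}P\big(S(y)<0\text{ for all }y\in[a,b]\big)=1 .
$$

**Proof.**

$S(y)$ is the sum of the independent variables $Z_i(y):=s\,w_i\,g^{-2}L'\big((y-Y_i)/g\big)$. Since the density of $Y_i$ is at most $\sup f$, we have
$$
E\big[L'\big((y-Y_i)/g\big)^2\big]\le g\,\sup f\int(L')^2 .
$$
So (1), (2) and the Lipschitz continuity of $L'$ give
$$
|Z_i(y)|\le\frac C{nhg^2},\qquad \sum_iEZ_i(y)^2\le\frac C{nhg^3},\qquad |S(y)-S(z)|\le\frac C{g^3}|y-z|. \tag{3}
$$

Take $\lambda:=(4/\delta)\log(1/g)$. By (3) and $\mathcal C3$, for large $n$ we have $\lambda|Z_i(y)|\le1$ and $\lambda\sum_iEZ_i(y)^2\le\delta$ for all $y$. Now use independence, the inequality $e^u\le1+u+u^2$ for $|u|\le1$, and $1+u\le e^u$. For every $y\in[a,b]$ this yields
$$
Ee^{\lambda S(y)}\le\prod_i\big(1+\lambda EZ_i(y)+\lambda^2EZ_i(y)^2\big)\le e^{-2\lambda\delta+\lambda\delta}=g^4. \tag{4}
$$

By (3), $S$ is absolutely continuous with $|S'|\le Cg^{-3}$ almost everywhere. The fundamental theorem of calculus, applied to $e^{\lambda S}$, gives
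$$
\max_{y\in[a,b]}e^{\lambda S(y)}\le e^{\lambda S(a)}+C\lambda g^{-3}\int_a^be^{\lambda S(z)}\,dz .
$$
If $S\ge0$ somewhere on $[a,b]$, the left side is at least 1. Taking expectations and using (4), we obtain
$$
P\Big(\max_{[a,b]}S\ge0\Big)\le\big(1+C\lambda g^{-3}(b-a)\big)\,g^4=O\big(g\log(1/g)\big)\to0. \qquad\square
$$

**Proof of Theorem 1.**

Put $\theta:=m(x)$.

*Step 1: the mean.* Substitute and integrate by parts. The boundary terms vanish by (2), and we get
$$
\begin{aligned}
EL_g'(y-Y_i)&=\frac1g\int L'(v)\,f\big(y-m(x_i)-gv\big)\,dv\\
&=\int L(v)\,f'\big(y-m(x_i)-gv\big)\,dv\;=\;f'\big(y-m(x_i)\big)+O(g).
\end{aligned} \tag{5}
$$
The error is uniform in $y$ and $i$, because $f'$ is Lipschitz continuous and $\int|v|L(v)\,dv<\infty$.

For large $n$ the window $[x-h,x+h]$ lies in $(0,1)\setminus\{t\}$, so $m(x_i)=\theta+O(h)$ whenever $w_i\ne0$. Also, $\sum_iw_i$ is a Riemann sum for $\int K=1$ with mesh $1/(nh)\to0$. Hence, uniformly on compact sets,
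$$
EH'_{n,x}(\theta+y)=f'(y)\sum_iw_i+O(g+h)\;\longrightarrow\;f'(y). \tag{6}
$$

*Step 2: a likely event.* Let $\eta>0$. Choose $a_1<c_1<-r<0<r<c_2<a_2$ with $r\le\varepsilon$ such that $A:=[c_1,-r]\cup[r,c_2]$ satisfies $\int_Af>1-\eta$. Put
$$
I_-:=[\theta+c_1,\theta-r],\qquad I_+:=[\theta+r,\theta+c_2].
$$
By $\mathcal A$, $f'$ has a positive minimum on $[c_1,-r]$ and a negative maximum on $[r,c_2]$. In view of (6), Lemma 1 applies with $s=-1$ on $I_-$ and with $s=1$ on $I_+$.

Further, $Y_{i_0}-\theta=\varepsilon_{i_0}+m(x_{i_0})-\theta$ and $m(x_{i_0})\to\theta$, so $P(Y_{i_0}-\theta\in A)\to\int_Af$. Thus, for large $n$, with probability at least $1-\eta$,
$$
H'_{n,x}>0\text{ on }I_-,\qquad H'_{n,x}<0\text{ on }I_+,\qquad Y_{i_0}\in I_-\cup I_+. \tag{7}
$$

*Step 3: the estimator.* Suppose that (7) holds. Then $H_{n,x}$ has no local maximum in $I_-\cup I_+$. Its maximum over $[\theta-r,\theta+r]$ is not attained at an endpoint, so it has a local maximum at some $y^*\in(\theta-r,\theta+r)$.

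- If $Y_{i_0}\in I_-$, the search goes to the right. The set $\mathcal N_n(x)$ contains $y^*$ and no point $\le\theta-r$, so $\theta-r\le m_n(x)\le y^*$.
- If $Y_{i_0}\in I_+$, the search goes to the left. The set $\mathcal N_n(x)$ contains $y^*$ and no point $\ge\theta+r$, so $y^*\le m_n(x)\le\theta+r$.

In both cases $|m_n(x)-\theta|\le r\le\varepsilon$. Since $\eta$ was arbitrary, the theorem follows. $\square$

The proof is now complete. We add two remarks on its scope.

First, the smoothness of $f$ can be relaxed if $\int|vL'(v)|\,dv<\infty$, as in Hillebrand and Müller's version of $\mathcal C5$. It is then enough that $f$ be bounded, vanish outside $(a_1,a_2)$, and be continuously differentiable on $(a_1,0)$ and $(0,a_2)$ with the signs required in $\mathcal A$. This covers Laplace and truncated normal errors.

Indeed, the proof of Lemma 1 uses no property of $f$ except boundedness. Integration by parts gives $\int L'=0$ and $\int vL'(v)\,dv=-1$. With $z=y-m(x_i)$, the first line of (5) therefore equals
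$$
\int L'(v)\,\frac{f(z-gv)-f(z)}{g}\,dv .
$$
For $z$ in a compact subset of $(a_1,a_2)\setminus\{0\}$, the quotient is bounded by a constant times $|v|$. For each $v$ it tends to $-vf'(z)$, uniformly in such $z$. Dominated convergence gives the limit in (6) uniformly on $A$, which is all that Steps 2 and 3 require.

Second, Theorem 1 is a pointwise statement. A remark following its proof in Hillebrand and Müller (2004) asserts that a supremum over $x\in[a,b]\subset(0,1)\setminus\{t\}$ may be taken inside the probability. This is not true in general. Take $a<b$, standard normal errors, $L(v)=\frac{15}{16}(1-v^2)_+^2$, $h=n^{-1/2}$ and $g=n^{-1/10}$, so that $nhg^4\to\infty$.

With probability tending to one, some $x_i\in[a,b]$ has $\varepsilon_i>\sqrt{1.8\log n}$. The probability that some such $x_i$ has another error above $\sqrt{1.6\log n}$ in its window is $O(n^{3/2}\,n^{-0.9}\,n^{-0.8})\to0$. Outside these exceptional events, and for large $n$, $Y_i$ exceeds all other observations in its window by more than $2g$. It is then itself a local maximum point of $H_{n,x_i}$, so $m_n(x_i)=Y_i$. Hence $\sup_{[a,b]}|m_n-m|\to\infty$ in probability.

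## 4 Consistency of $m_n(x)$ at a jump point

Let $\xi_n^-$ be the largest design point below $t$, and let $\xi_n^+:=\xi_n^-+1/n$ be the next one. The second theorem of Hillebrand and Müller (2004) follows from the same argument, again under the weaker condition $\mathcal C3$.

**Theorem 2** *Let $\mathcal A_0$ and $\mathcal C1$–$\mathcal C5$ hold. Then $m_n(\xi_n^-)\to\mu(t)$ and $m_n(\xi_n^+)\to m(t)$ in probability.*

**Proof.**

Steps 2 and 3 above allow $x$ to depend on $n$, and they work for any fixed $\theta$ with the following two properties:

(i) $m(x_{i_0})\to\theta$;

(ii) for some $p>0$, $EH'_{n,x}(\theta+y)\to p\,f'(y)$ uniformly on compact subsets of $(a_1,a_2)$.

Take $x=\xi_n^-$ and $\theta=\mu(t)$. Property (i) holds because $x_{i_0}=\xi_n^-$.

The design points in the window with $x_i<t$ have $m(x_i)=\theta+O(h)$. Their weights form a Riemann sum for $p:=\int_0^1K>0$. The other points in the window have $m(x_i)=\theta+d+O(h)$, and their total weight tends to $1-p$. By (5),
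$$
EH'_{n,x}(\theta+y)\longrightarrow p\,f'(y)+(1-p)\,f'(y-d)
$$
uniformly on compact sets. For $y\in(a_1,a_2)$ the last term vanishes, because $|d|>a_2-a_1$. This proves (ii).

For $x=\xi_n^+$ and $\theta=m(t)$, the same computation applies with $p=\int_{-1}^0K$ and with $f'(y+d)$ in place of $f'(y-d)$. $\square$
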